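# Exact Convergence Rates for Fixed-Point Iterations of Smooth Generalized Averaged Nonexpansive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the convergence rates of fixed-point iterations of generalized averaged nonexpansive (GAN) operators on $\mathbb R^n$ that are infinitely differentiable near the limit of the iteration. No error bound, analyticity or gradient structure is assumed. We prove that the global convergence rate is quantized: the distance from the $k$th iterate to the limit decays exponentially, or has exact order $k^{-1/(2m)}$ for a positive integer $m$, or decays more slowly than every power of $k$. The possible values of $m$ are read off from the operator along straight lines. We also determine the optimal exponent of the local convergence rate for every GAN exponent $\gamma>1$. Both results rest on two anisotropic inequalities that hold at every fixed-point of a smooth nonexpansive operator. We then show that Hölder regularity with any exponent above $1/3$ forces exponential convergence, and we obtain a sharp rate, with exponent independent of the dimension, for the proximal point algorithm on polynomial monotone equations.

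## 1. Introduction

This paper concerns the rates at which a fixed-point iteration $x^{k+1}=Tx^k$ in $\mathbb R^n$ can converge. Gradient, proximal and primal-dual algorithms for convex optimization are iterations of this kind with an averaged nonexpansive operator $T$ [3]. Following Lin and Xu [10], we call the decay of $\|x^{k+1}-x^k\|$ the *local* rate, and the decay of the distance from $x^k$ to the limit $x^*$ the *global* rate.

The classical local rate for averaged operators is $o(k^{-1/2})$ [2, 6]. Lin and Xu introduced GAN operators with exponent $\gamma$, which are the averaged operators when $\gamma=2$, and proved the local rate $o(k^{-1/\gamma})$. Under Hölder regularity with exponent $\gamma_2<1$, they obtained the global rate $O(k^{-\gamma_2/(\gamma(1-\gamma_2))})$, extending a result of Borwein, Li and Tam [4]. These are upper bounds. The lower bounds in [6, 7, 8] use either an infinite-dimensional space or an operator chosen after the number of iterations. Two questions therefore arise for a fixed operator on $\mathbb R^n$. Which global rates actually occur, with or without Hölder regularity? What local rate does the exponent $\gamma$ really guarantee?

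We answer both questions for operators that are $C^\infty$ near $x^*$. The only polynomial global rates are $k^{-1/2},k^{-1/4},k^{-1/6},\dots$, and they hold with matching upper and lower bounds (Theorem 5.1). The optimal exponent of the local rate is
$$
\alpha(\gamma):=\min_{m=1,2,\dots}\left\{\frac1{2m}+\max\left\{\frac m{m+1},\frac1\gamma\right\}\right\},\qquad \gamma>1, \tag{1.1}
$$
which is strictly larger than $1/\gamma$ (Theorem 4.1).

The closest earlier classifications concern gradient flows of analytic functions. Kurdyka, Mostowski and Parusiński [9] attach finitely many rational exponents to a critical point, and Choi and Hung [5] characterize the convergence rates. Upper bounds for proximal algorithms follow from the Łojasiewicz inequality [1]. Our setting has no potential function, and that inequality may fail. We use instead a flag of subspaces modeled on the one that Schulz [12] associates with a convex function of finite type. Convexity is replaced by an averaging identity familiar from Minty's theory of monotone operators [11].

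The paper has seven sections. Section 2 describes the operators from optimization that we have in mind. Section 3 establishes the structure of a smooth GAN operator near a fixed-point. Local and global rates are treated in Sections 4 and 5, respectively. Section 6 returns to optimization, and Section 7 concludes.

## 2. Smooth fixed-point formulations for optimization

In this section we recall four operators and indicate when they are smooth. Throughout the paper, *smooth* means $C^\infty$. Let $f$ be convex with an $L$-Lipschitz gradient, let $g$ and $h$ be proper, lower semicontinuous and convex, and let $0<\beta<2/L$.

*Case 1.* To minimize $f$, one iterates $T_1:=\mathcal I-\beta\nabla f$.

*Case 2.* To minimize $f+g$, one iterates $T_2:=\operatorname{prox}_{\beta g}\circ\, T_1$.

*Case 3.* To minimize $f+g\circ B+h$ for a matrix $B$, one iterates $T_3(x,y):=(x^+,y^+)$, where
$$
x^+=\operatorname{prox}_{\beta h}\big(x-\beta(\nabla f(x)+B^\top y)\big),\qquad y^+=\operatorname{prox}_{\eta g^*}\big(y+\eta B(2x^+-x)\big),
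$$
and $\eta>0$ satisfies $(1/\beta-L/2)(1/\eta-L/2)>\|B\|_2^2$.

*Case 4.* To solve $F(x)=0$ for a continuous monotone $F:\mathbb R^n\to\mathbb R^n$, one iterates $T_4:=(\mathcal I+F)^{-1}$.

Each operator is averaged with respect to an inner product norm; see [10, Proposition 6.1] and [3]. By the inverse function theorem, $T_4$ is smooth or analytic whenever $F$ is. The other three are smooth near a fixed-point if $f$ and the proximity operators are smooth near the points at which they are evaluated. This permits nondifferentiable $g$ and $h$. For instance, soft thresholding is affine near every point with no coordinate exactly at the threshold.

## 3. Smooth GAN operators near a fixed-point

In this section we prove the inequalities on which the rate analysis rests. From now on, $\|\cdot\|$ is the norm of an inner product on $\mathbb R^n$. Adjoints and orthogonal projections refer to this inner product, and $B(0,r)$ is the closed ball of radius $r$.

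**Definition 3.1** ([10]). An operator $T:\mathbb R^n\to\mathbb R^n$ is *GAN with exponent* $\gamma>0$ if, for some $\mu>0$,
$$
\|Tx-Ty\|^\gamma+\mu\|(\mathcal I-T)x-(\mathcal I-T)y\|^\gamma\le\|x-y\|^\gamma\quad\text{for all }x,y. \tag{3.1}
$$

Such an operator is nonexpansive and is GAN with every larger exponent [10, Proposition 3.4]. If it has a fixed-point, then each Picard sequence $x^{k+1}=Tx^k$ converges to one [10, Theorem 4.1].

Let $T$ be nonexpansive and smooth near a fixed-point $x^*$. After a translation and a dilation, we assume that $x^*=0$ and that $T$ is smooth near $B(0,2)$. We write
$$
G:=\mathcal I-T,\qquad M:=DG(0),\qquad e(x,y):=\langle Gx-Gy,x-y\rangle,\qquad e(x):=e(x,0).
$$
Expanding squares gives
$$
2e(x,y)=\|x-y\|^2-\|Tx-Ty\|^2+\|Gx-Gy\|^2\ge\|Gx-Gy\|^2. \tag{3.2}
$$
In particular, $t\mapsto\langle G(x+tu),u\rangle$ is nondecreasing. Also $e(x)\le2\|x\|^2$. The letters $c$ and $C$ denote positive constants that may change from line to line.

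We need two elementary lemmas. The first is the Landau–Kolmogorov inequality on an interval.

**Lemma 3.2.** *If $\phi$ is smooth on a compact interval of length $\ell$, then*
$$
\max|\phi^{(j)}|\le C_s\big(\ell^{-j}\max|\phi|+\ell^{s-j}\max|\phi^{(s)}|\big),\qquad 0\le j\le s.
$$

*Proof.* Rescale to $\ell=1$, subtract the Taylor polynomial of degree $s-1$, and use the equivalence of norms on polynomials of that degree. ∎

For a finitely supported probability measure $\pi$ with mean $\bar p$, let $V(\pi):=\int\langle Gp,p-\bar p\rangle\,d\pi(p)$.

**Lemma 3.3.** *If $\pi$ and $\pi'$ have the same mean $\bar p$, then $\iint e\,d\pi\,d\pi'=V(\pi)+V(\pi')$. In particular,*
$$
V(\pi)=\int e(p,\bar p)\,d\pi(p)=\frac12\iint e\,d\pi\,d\pi .
$$

*Proof.* Integrate $e(p,p')=\langle Gp,p-p'\rangle+\langle Gp',p'-p\rangle$. Then take for $\pi'$ the point mass at $\bar p$, or $\pi$ itself. ∎

Applying the lemma to the uniform measures on $\{\pm u\}$ and $\{\pm v\}$, we obtain
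$$
e(u,v)\le2\big(e(u)+e(-u)+e(v)+e(-v)\big). \tag{3.3}
$$

We now sort directions by the order to which $e$ vanishes along them. For even $N\ge2$, define
$$
W_N:=\{u\in\mathbb R^n:\ e(tu)=O(|t|^N)\text{ as }t\to0\}.
$$
We denote by $G_j(u)$ the coefficient of $t^j$ in the Taylor expansion of $G(tu)$.

**Proposition 3.4.** *The sets $\mathbb R^n=W_2\supset W_4\supset\cdots$ are linear subspaces, and $W_4=\ker M=\ker M^*$. For unit vectors $u\in W_N$ and $|t|\le1$, we have $e(tu)\le C|t|^N$. If $u\in W_N\setminus W_{N+2}$, then $\langle G_{N-1}(u),u\rangle>0$.*

*Proof.* Since $e(tu)\ge0$, its first nonzero Taylor term has even order and a positive coefficient. This and Taylor's theorem give the last two assertions.

Lemma 3.3, with masses $\frac12,\frac14,\frac14$ at $0,u,v$, gives
$$
e\big(\tfrac14(u+v)\big)\le\tfrac14e(u)+\tfrac14e(v)+\tfrac18e(u,v).
$$
Together with (3.3), this shows that $W_N$ is closed under addition. It is clearly closed under scalar multiplication.

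Finally, $u\in W_4$ if and only if $\langle Mu,u\rangle=0$, and (3.2) gives $\|Mu\|^2\le2\langle Mu,u\rangle$. Hence $\ker M^*\subset W_4=\ker M$, and the two kernels have the same dimension. ∎

Let $P_N$ be the orthogonal projection onto $W_N$, and put
$$
Q_N:=P_N-P_{N+2},\qquad W_\infty:=\bigcap_NW_N,\qquad \Sigma:=\{m\ge1:\ Q_{2m+2}\ne0\}.
$$
Thus $m\in\Sigma$ exactly when $e$ vanishes to order precisely $2m+2$ along some line. The set $\Sigma$ has at most $n$ elements.

**Lemma 3.5.** *Let $N\ge4$ be even. Uniformly for unit vectors $u\in W_N$ and $|t|\le1$,*
$$
P_NG(tu)=t^{N-1}Q_NG_{N-1}(u)+O(|t|^N).
$$

*Proof.* Let $N'\in\{N,N+2\}$, let $u'\in W_{N'}$ be a unit vector, and let $t\neq 0$. Put $\psi(t'):=e(tu,t'u')$ and $\ell:=|t|^{N/N'}$. By (3.3), $0\le\psi\le C|t|^N$ on $[0,\ell]$. Since $Mu'=0$, we have $\psi'(0)=-\langle G(tu),u'\rangle$. Lemma 3.2 with $s=N'$ therefore gives
$$
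\|P_{N'}G(tu)\|\le C|t|^{N-N/N'}.
$$
For $N'=N$, this shows that $P_NG_j(u)=0$ for $j\le N-2$. For $N'=N+2$, it shows that $P_{N+2}G_{N-1}(u)=0$. Taylor's theorem completes the proof. ∎

We can now prove the main result of this section.

**Theorem 3.6.** *For every even $N\ge2$, there is a constant $C_N$ such that*
$$
\|Q_Ny\|\le C_N\,e(y)^{1/N}\quad\text{and}\quad\|P_NGy\|\le C_N\,e(y)^{1-1/N}\qquad\text{for all }y\in B(0,1).
$$

*Proof.* We use induction on $N$. It suffices to prove the estimates with $e(y)$ replaced by any $\delta\in(0,2]$ such that $\delta\ge e(y)$. Put $\rho:=(\delta/2)^{1/N}$, and let $u\in W_N$ be a unit vector. The inequality $e(y,tu)\ge0$ gives
$$
t\langle Gy,u\rangle+\langle G(tu),y\rangle\le e(y)+e(tu)\le C\delta,\qquad |t|\le\rho. \tag{3.4}
$$

Let $N=2$. The second estimate follows from (3.2). Inserting it and $G(tu)=tMu+O(t^2)$ into (3.4) gives $\|M^*y\|\le C\sqrt\delta$. Since $\ker M^*=W_4$, this implies the first estimate.

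Let $N\ge4$. For even $j<N$, the induction hypothesis at the points $tu$ and $y$ gives
$$
|\langle Q_jG(tu),Q_jy\rangle|\le C\delta^{1-1/j}\delta^{1/j}=C\delta .
$$
Since $\mathcal I=\sum_{j<N}Q_j+P_N$, it follows from (3.4) and Lemma 3.5 that
$$
t\langle Gy,u\rangle+t^{N-1}\langle G_{N-1}(u),Q_Ny\rangle\le C\delta,\qquad|t|\le\rho .
$$
The left side is odd in $t$, so its absolute value obeys the same bound. Evaluating at $t=\rho$ and $t=\rho/2$ separates the two terms:
$$
\rho\,|\langle Gy,u\rangle|+\rho^{N-1}|\langle G_{N-1}(u),Q_Ny\rangle|\le C\delta .
$$
The first term gives the estimate for $P_NGy$. By Proposition 3.4 and compactness, $\langle G_{N-1}(u),u\rangle\ge c$ on the unit sphere of the range of $Q_N$. If $Q_Ny\ne0$, the choice $u=Q_Ny/\|Q_Ny\|$ therefore gives the estimate for $Q_Ny$. ∎

We end the section with a first consequence for Picard sequences. We write $d^k:=x^k-x^{k+1}=Gx^k$. Both $\|x^k\|$ and $\|d^k\|$ are nonincreasing. Convergence is called *exponential* if $\|x^k\|=O(\rho^k)$ for some $\rho\in(0,1)$.

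**Proposition 3.7.** *Suppose that $T$ is also GAN and that a Picard sequence converges to $0$, but not exponentially. Then, for all large $k$,*
$$
e(x^k)\le\|x^k\|^2-\|x^{k+1}\|^2. \tag{3.5}
$$

*Proof.* The matrix $S:=\mathcal I-M$ is the identity on $W_4$ and preserves $W_4^\perp$. Differentiating (3.1) gives $\|Su\|^\gamma+\mu\|Mu\|^\gamma\le\|u\|^\gamma$. Hence $S$ has norm at most some $\rho<1$ on $W_4^\perp$.

Put $a_k:=\|Q_2d^k\|$, $b_k:=\|P_4d^k\|$ and $\varepsilon:=(1-\rho)/4$. Since $d^{k+1}=Sd^k+o(\|d^k\|)$, for large $k$ we have
$$
a_{k+1}\le\rho a_k+\varepsilon(a_k+b_k),\qquad b_{k+1}\ge b_k-\varepsilon(a_k+b_k).
$$
If $a_k>b_k$ for all large $k$, then $a_{k+1}\le\frac{1+\rho}2a_k$, and convergence is exponential. Hence $a_k\le b_k$ for some large $k$, and the two inequalities show that this persists. By Theorem 3.6,
$$
\|d^k\|^2\le2b_k^2\le Ce(x^k)^{3/2}\le e(x^k)
$$
for large $k$. Now (3.5) follows from (3.2). ∎

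## 4. Optimal local convergence rate

In this section we show that (1.1) is the optimal exponent of the local rate. We first record some properties of this number.

The terms in (1.1) tend to $1$ from below as $m\to\infty$. Thus the minimum exists, and $1/\gamma<\alpha(\gamma)<1$. The identity
$$
\frac1{2m}+\frac m{m+1}-\frac{11}{12}=\frac{(m-2)(m-3)}{12m(m+1)}
$$
shows that $\alpha(\gamma)=11/12$ for $\gamma\ge4/3$. As $\gamma$ decreases to $1$, the exponent rises to $1$ along an infinite staircase. For example, $\alpha(5/4)=37/40$ and $\alpha(6/5)=14/15$.

**Theorem 4.1.** *Let $\gamma>1$.*

*(i) If $T$ is GAN with exponent $\gamma$ and is smooth near the limit of a Picard sequence $\{x^k\}$, then $\|x^{k+1}-x^k\|=O(k^{-\alpha})$ for every $\alpha<\alpha(\gamma)$.*

*(ii) For every $\alpha>\alpha(\gamma)$, there is a smooth operator on $\mathbb R^3$ that is GAN with exponent $\gamma$ and has a convergent Picard sequence satisfying $\|x^k-x^{k-1}\|\ge k^{-\alpha}$ for infinitely many $k$.*

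The proof of (i) uses two lemmas, in the setting of Section 3. The first limits the size of an oscillation in the range of $Q_N$. The second limits its frequency.

**Lemma 4.2.** *Let $N$ be even and $\varepsilon>0$. For all $x,y$ sufficiently close to $0$,*
$$
\|Q_N(x-y)\|\le\varepsilon\|x-y\|+C_\varepsilon\,e(x,y)^{1/N}.
$$

*Proof.* Write $y=x+ru$ with $r>0$ and $\|u\|=1$. We may assume that $\|Q_Nu\|\ge\varepsilon$. Such unit vectors form a compact set disjoint from $W_{N+2}$.

Let $\phi(t):=\langle G(x+tu)-Gx,u\rangle$. At $x=0$, one of $\phi'(0),\dots,\phi^{(N-1)}(0)$ is nonzero. By compactness, $\sum_{j=1}^{N-1}|\phi^{(j)}(0)|\ge c$ for all such $u$ and all $x$ near $0$. On $[0,r]$ we have $0\le\phi\le e(x,y)/r$. Lemma 3.2 with $s=N$ gives
$$
c\le C\big(e(x,y)r^{-N}+r\big).
$$
For small $r$, this yields $r\le Ce(x,y)^{1/N}$. ∎

**Lemma 4.3.** *Let $N\ge4$ be even and $0<\theta<1-2/N$. For all $x,y$ sufficiently close to $0$,*
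$$
\|P_N(Gx-Gy)\|\le C\Delta\,\big(e(x)+\Delta^N\big)^\theta,\qquad\text{where }\Delta:=\|x-y\|+e(x,y)^{1/N}.
$$

*Proof.* Let $x\ne y$, and choose an integer $s$ with $1-2/N-1/s\ge\theta$. Put
$$
\delta:=e(x)+\Delta^N,\qquad\rho:=\delta^{1/N}\ge\Delta,\qquad\ell:=\delta^{1/s},\qquad u:=(y-x)/\Delta .
$$
We may assume that $\|x\|+\rho\le1$.

The function $\phi(t):=\langle G(x+tu)-Gx,u\rangle$ lies between $0$ and $\Delta^{N-1}$ on $[0,\Delta]$. Lemma 3.2, applied with order $N-1$, gives $|\phi^{(j)}(0)|\le C\Delta^{N-1-j}$ for $j\le N-1$. By Taylor's theorem, $|\phi|\le C\rho^{N-1}$ on $[-\rho,\rho]$. Hence
$$
e(x+tu,x-tu)\le C\delta,\qquad 0\le t\le\rho .
$$

Likewise, $t\mapsto\langle G(tx),x\rangle$ lies between $0$ and $\delta$ on $[1-\ell,1]$. Lemma 3.2 with order $s$ and Taylor's theorem give $e((1+\ell)x)\le C\delta$.

Let $\pi$ be uniform on $\{x\pm tu\}$, and let $\pi'$ have masses $\frac\ell{1+\ell}$ at $0$ and $\frac1{1+\ell}$ at $(1+\ell)x$. Both measures have mean $x$, so Lemma 3.3 gives
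$$
\tfrac\ell4\,e(x+tu)\le V(\pi)+V(\pi')\le C\delta .
$$
By Theorem 3.6, the function $t\mapsto P_NG(x+tu)$ is bounded by $C\delta^{1-1/N-1/s}$ on $[0,\rho]$. By Lemma 3.2 with order $N$, its derivative there is bounded by $C\delta^{1-2/N-1/s}\le C\delta^\theta$. Integrating over $[0,\Delta]$ completes the proof. ∎

*Proof of Theorem 4.1(i).* We normalize as in Section 3. We may assume that convergence is not exponential, so that (3.5) holds and $d^k\neq0$. Let $0<\alpha<\alpha(\gamma)$. Choose an even $N_0\ge6$ with $1-1/N_0\ge\alpha$, and put $\varepsilon:=1/(8N_0)$.

Let $K$ be large, let $v:=\|d^K\|\le1$, and let $\mathbb E$ denote the average over $k=K,\dots,2K-1$. For $k\ge K$ and $j\ge0$, we have $\|x^k-x^{k+j}\|\le jv$. Summing (3.5), (3.2) and (3.1) over $k$, and using Hölder's inequality in the last case, we obtain
$$
\mathbb E\,e(x^k)\le\frac1K,\qquad \mathbb E\,e(x^k,x^{k+j})\le\frac{(jv)^2}{2K}+2v^2,\qquad \mathbb E\|d^k-d^{k+j}\|\le\frac{jv}{(\mu K)^{1/\gamma}}. \tag{4.1}
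$$
We estimate separately the terms of $d^k=\sum_{N<N_0}Q_Nd^k+P_{N_0}d^k$.

By Theorem 3.6 and Jensen's inequality, $\mathbb E\|P_{N_0}d^k\|\le CK^{-\alpha}$. Moreover,
$$
\|Q_2d^k\|\le C\|Md^k\|\le C\|d^k-d^{k+1}\|+o(\|d^k\|),
$$
so $\mathbb E\|Q_2d^k\|\le\varepsilon v$ for large $K$.

Now let $N$ be even with $4\le N<N_0$. For a constant $\Lambda\ge1$ to be fixed, put
$$
r:=\Lambda\max\{K^{-1/(N-2)},v^{2/N}\},\qquad J:=\lfloor r/v\rfloor\ge1 .
$$
Then $r/2\le Jv\le r$, and (4.1) gives
$$
\mathbb E\,e(x^k,x^{k+j})\le3\Lambda^{-2}r^N,\qquad 0\le j\le J. \tag{4.2}
$$
We use the identity
$$
d^k=\frac{x^k-x^{k+J}}J+\frac1J\sum_{j=0}^{J-1}(d^k-d^{k+j}). \tag{4.3}
$$
By Lemma 4.2, Jensen's inequality and (4.2),
$$
\frac1J\,\mathbb E\|Q_N(x^k-x^{k+J})\|\le\varepsilon v+2C_\varepsilon(3\Lambda^{-2})^{1/N}v .
$$
We fix $\Lambda$, independently of $K$, so that the right side is at most $2\varepsilon v$.

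Next choose $\theta<1-2/N$ so close to $1-2/N$ that
$$
\frac1{N-2}+\max\Big\{\theta,\frac1\gamma\Big\}\ge\alpha,\qquad\frac{N\theta}{N-2}\ge\alpha,\qquad\frac2N+2\theta>1 .
$$
The first condition can be met by (1.1) with $N=2m+2$. For $j<J$, put $E_j:=\mathbb E\|Q_N(d^k-d^{k+j})\|$. By (4.2), the quantity $\Delta$ of Lemma 4.3 for the pair $(x^k,x^{k+j})$ satisfies $\mathbb E\Delta^N\le Cr^N$. That lemma and Hölder's inequality give
$$
E_j\le Cr(K^{-1}+r^N)^\theta\le Cr(K^{-\theta}+v^{2\theta}).
$$
In addition, (4.1) gives $E_j\le CrK^{-1/\gamma}$. We consider two cases.

*Case 1: $r=\Lambda K^{-1/(N-2)}$.* Then $v^2\le1/K$, and the two bounds yield $E_j\le CK^{-\alpha}$.

*Case 2: $r=\Lambda v^{2/N}$.* By Young's inequality, and since $v\to0$ as $K\to\infty$,
$$
E_j\le Cv^{2/N}K^{-\theta}+Cv^{2/N+2\theta}\le2\varepsilon v+CK^{-\alpha}.
$$

In both cases, (4.3) gives $\mathbb E\|Q_Nd^k\|\le4\varepsilon v+CK^{-\alpha}$. Adding all components, we conclude that
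$$
\|d^{2K}\|\le\mathbb E\|d^k\|\le\tfrac14\|d^K\|+CK^{-\alpha}
$$
for all large $K$. Since $2^\alpha<4$, the numbers $K^\alpha\|d^K\|$ are bounded along powers of two. The monotonicity of $\|d^k\|$ completes the proof. ∎

For part (ii), we construct an orbit that rotates about an axis while drifting along it. The speed of rotation is lowered in stages, and each reduction is accompanied by a short interval of additional damping.

*Proof of Theorem 4.1(ii).* Since $\alpha(\gamma)$ is constant for $\gamma\ge4/3$, we may assume that $\gamma<2$. Let $m$ attain the minimum in (1.1), and put
$$
q:=2m,\qquad\theta:=\max\Big\{\frac q{q+2},\frac1\gamma\Big\}.
$$
Then $\theta+1/q=\alpha(\gamma)<1$. In particular, $q\ge4$ and $1/\gamma<1-1/q$. Fix $\nu\in(0,1)$ with $\alpha(\gamma)+3\nu\le\alpha$.

*Step 1: The coefficients.* Let $\tau$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[5/4,\infty)$. Let $b\ge0$ be smooth, supported in $[5/4,3/2]$, with $\int b^q=1$. Put $\sigma(t):=\int_{-\infty}^tb^q$.

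Let $c_0\in(0,1)$ be small. We shall choose positive numbers $\kappa_j$ with $\kappa_j\le c_04^{-j^2}$ and $\kappa_{j+1}\le\kappa_j/2$ for $j\geq1$. With $\omega_j:=c_04^{-j}\kappa_j^{q\theta}$, define
$$
\lambda(w):=\Big(\sum_j\kappa_j\tau(2^jw)\Big)^q,\qquad a_0(w):=\sum_j\omega_jb(2^jw)^q,\qquad\omega(w):=\sum_j\omega_j\sigma(2^jw),
$$
$$
a:=\nu\lambda+a_0,\qquad\zeta:=a+\mathrm i\,\omega,\qquad \varphi(w):=\int_0^w\lambda .
$$
The series converge uniformly with all derivatives. The function $\lambda$ is nondecreasing and takes values in $[0,1]$. We claim that, for small $c_0$ and every admissible sequence $\{\kappa_j\}$,
$$
|\zeta'|^2\le\tfrac14\lambda\,a^{1-2/q},\qquad|\zeta|+|\zeta'|\le C\lambda^{1/\gamma}. \tag{4.4}
$$

First, $|\lambda'|\le Cc_0\lambda^{1-1/q}$, which handles the term $\nu\lambda$ in both estimates. The derivatives $a_0'$ and $\omega'$ vanish unless $2^jw\in[5/4,3/2]$ for some $j$. There $\lambda\ge\kappa_j^q$, and
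$$
|a_0'|^2+|\omega'|^2\le C4^j\omega_j^2\,b(2^jw)^{2q-2}\le C4^j\omega_j^{1+2/q}a_0^{1-2/q}\le Cc_0\lambda\,a^{1-2/q},
$$
because $(q+2)\theta\ge q$. This proves the first estimate.

For the second, let $w>0$ and let $j$ be the least index with $2^jw\ge5/4$. Only indices at least $j$ contribute to $a_0$, $\omega$ and their derivatives. These functions are therefore bounded by $C\kappa_j^{q\theta}\le C\lambda^{1/\gamma}$. For $w\le0$, they all vanish.

*Step 2: The operator.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Put $\varepsilon:=(6q+12)^{-2}$ and
$$
A_0(z,w):=\big((|z|^q+\zeta(w))z,\ \varphi(w)+\varepsilon|z|^{q+2}w\big).
$$
Let $H$ be the Jacobian of $A_0$ at a point of $B(0,3)$, and let $u=(\xi,t)$ be a unit vector. Put
$$
X:=(|z|^q+a)|\xi|^2,\qquad Y:=(\lambda+\varepsilon|z|^{q+2})t^2 .
$$
Direct differentiation gives
$$
\langle Hu,u\rangle\ge X+Y-|\zeta'||z||\xi||t|-3\varepsilon(q+2)|z|^{q+1}|\xi||t| .
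$$
Each subtracted term is at most $\frac12\sqrt{XY}$. For the first, this follows from (4.4) and $|z|^2a^{1-2/q}\le|z|^q+a$. For the second, it follows from the choice of $\varepsilon$. Hence
$$
\langle Hu,u\rangle\ge\tfrac12(X+Y)\ge c\big(|z|^q|\xi|^2+|z|^{q+2}+\lambda\big).
$$
On the other hand, (4.4) gives $\|Hu\|\le C(|z|^q|\xi|+|z|^{q+2}+\lambda^{1/\gamma})$. By Young's inequality,
$$
(|z|^q|\xi|)^\gamma\le|z|^q|\xi|^2+|z|^{q\gamma/(2-\gamma)},
$$
and $q\gamma/(2-\gamma)\ge q+2$ because $1/\gamma<1-1/q$. Therefore
$$
\langle Hu,u\rangle\ge c\|Hu\|^\gamma\qquad\text{for all unit vectors }u. \tag{4.5}
$$

We extend this inequality to all of $\mathbb R^3$. Let $\chi$ be smooth, compactly supported and equal to $1$ near $B(0,3)$. Let $\psi(t):=\exp(-1/(t-4))$ for $t>4$, and $\psi(t):=0$ otherwise. Define
$$
A(p):=\chi(p)A_0(p)+\Lambda\psi(\|p\|^2)p .
$$
Since $(t\psi'(t))^\gamma\le C\psi(t)$, the Jacobian of the second term is bounded and satisfies (4.5). That property is preserved under the addition of two matrices. For large $\Lambda$, we also have $\langle DA(p)u,u\rangle\ge1$ outside $B(0,3)$. Thus $H=DA(p)$ satisfies (4.5) uniformly in $p$.

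In particular, $A$ is monotone, so $T:=(\mathcal I+A)^{-1}$ is defined and smooth on $\mathbb R^3$. For unit $u$,
$$
\|u+Hu\|^\gamma\ge1+\langle Hu,u\rangle\ge1+c\|Hu\|^\gamma .
$$
Equivalently, $\|DT(x)v\|^\gamma+c\|v-DT(x)v\|^\gamma\le\|v\|^\gamma$ for all $x$ and $v$. Integration along segments and Jensen's inequality show that $T$ is GAN with exponent $\gamma$.

*Step 3: The orbit.* Let $x^k=(z_k,w_k)$ start from $(1,1)$. Since $T0=0$, it converges and stays in $B(0,2)$, where $A=A_0$. Thus
$$
z_{k-1}=(1+|z_k|^q+\zeta(w_k))z_k,\qquad w_{k-1}=w_k+\varphi(w_k)+\varepsilon|z_k|^{q+2}w_k. \tag{4.6}
$$
Both $|z_k|$ and $w_k$ are positive and decreasing. Since $|z_{k-1}|^2\ge|z_k|^2+|z_k|^{q+2}$, we have $\sum_{k\ge1}|z_k|^{q+2}\le1$.

Fix $j\ge2$ and put $K:=\lfloor\frac18(2\kappa_j)^{-q}\rfloor$. Below, $C_j$ denotes constants that are independent of $\kappa_j,\kappa_{j+1},\dots$. For $w\le2^{1-j}$, we have $\varphi(w)\le2^{1-j}(2\kappa_j)^q$. Adding the steps of (4.6) that end in this range gives
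$$
w_K\ge2^{1-j}\big(1-\tfrac18-\varepsilon\big)\ge\tfrac32\,2^{-j}.
$$
Consequently, $\omega(w_K)\ge\omega_j$ and $\varphi(w_K)\ge2^{-j-2}\kappa_j^q$.

For $w\ge\frac54 2^{1-j}$, the term with index $j-1$ gives $\varphi(w)\ge1/C_j$. So at most $C_j$ iterates lie in this range. For the remaining $k\le K$, we have $a_0(w_k)=0$ and $\omega(w_k)^2\le\kappa_j^q\le1/K$.

The convexity of $\varphi$ and (4.6) give $\varphi(w_{k-1})\ge(1+\lambda(w_k))\varphi(w_k)$. Hence
$$
\sum_{k=1}^K\lambda(w_k)\le2\log\frac1{\varphi(w_K)}\le C_j+2\log K .
$$
Since $|1+\zeta|\le\exp(a+\omega^2)$, these facts imply
$$
\Pi:=\prod_{k=1}^K|1+\zeta(w_k)|\le C_jK^{2\nu}.
$$

Finally, (4.6) gives $|z_{k-1}|\le(1+|z_{k-1}|^q)\,|1+\zeta(w_k)|\,|z_k|$, and so
$$
|z_k|^{-q}\le\big(|z_{k-1}|^{-q}+2^q\big)|1+\zeta(w_k)|^q .
$$
It follows that $|z_K|^{-q}\le(1+2^qK)\Pi^q$. Therefore
$$
\|x^K-x^{K-1}\|\ge\omega_j|z_K|\ge C_j^{-1}K^{-\theta-1/q-2\nu}.
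$$
We choose $\kappa_2,\kappa_3,\dots$ successively so small that $K^\nu\ge C_j$. Then $\|x^K-x^{K-1}\|\ge K^{-\alpha}$ for every $j\ge2$. ∎

## 5. Classification of global convergence rates

We now determine which global rates can occur. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$ for all $k\ge1$. The sets $\Sigma$ and $W_\infty$ are those defined in Section 3 at the limit $x^*$.

**Theorem 5.1.** *Let $T$ be GAN with any exponent, and suppose that $T$ is smooth near the limit $x^*$ of a Picard sequence $\{x^k\}$. Then exactly one of the following holds:*

*(i) $\|x^k-x^*\|=O(\rho^k)$ for some $\rho\in(0,1)$.*

*(ii) $\|x^k-x^*\|\asymp k^{-1/(2m)}$ for some $m\in\Sigma$.*

*(iii) $k^\varepsilon\|x^k-x^*\|\to\infty$ for every $\varepsilon>0$.*

*Case (iii) cannot occur if $W_\infty=\{0\}$ or if $T$ is real analytic near $x^*$.*

The proof rests on a gap between consecutive rates. We normalize as in Section 3. For even $N\ge2$, we call an index $k$ *$N$-slow* if $\|P_{N+2}x^k\|\ge\frac12\|x^k\|$.

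**Proposition 5.2.** *Under the hypotheses of Theorem 5.1, suppose that convergence is not exponential.*

*(i) If only finitely many indices are $N$-slow, then $N\ge4$ and $\|x^k\|=O(k^{-1/(N-2)})$.*

*(ii) Otherwise, $\|x^k\|\ge ck^{-1/N}$ for all $k\ge1$, and $\|x^k-P_{N+2}x^k\|=o(\|x^k\|)$ along a subsequence.*

*Proof.* Write $P:=P_{N+2}$, and note that $x^k\ne0$ for all $k$. On $B(0,1)$, Theorem 3.6 gives
$$
\|y-Py\|\le Ce(y)^{1/N},\qquad\|PGy\|\le Ce(y)^{1-1/(N+2)}. \tag{5.1}
$$

We first prove (i). For large $k$, (5.1) implies $e(x^k)\ge c\|x^k\|^N$. By (3.5),
$$
\|x^{k+1}\|^2\le\|x^k\|^2-c\|x^k\|^N .
$$
For $N=2$ this gives exponential convergence, which is excluded. For $N\ge4$ it gives $\|x^{k+1}\|^{2-N}\ge\|x^k\|^{2-N}+c$, which proves the assertion.

We next prove (ii). Let $k$ be a large $N$-slow index. Put $R:=\|x^k\|$ and $K:=\lfloor\varepsilon R^{-N}\rfloor$, where $\varepsilon>0$ is to be fixed. By (3.5), $\sum_{i\ge k}e(x^i)\le R^2$. For $k\le j\le k+2K$, (5.1) and Hölder's inequality give
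$$
\|P(x^j-x^k)\|\le C\sum_{i=k}^{j-1}e(x^i)^{1-\frac1{N+2}}\le C(2K)^{\frac1{N+2}}R^{2-\frac2{N+2}}\le C(2\varepsilon)^{\frac1{N+2}}R .
$$
We fix $\varepsilon$, independently of $k$, so that the last expression is at most $R/4$. Then
$$
\|Px^j\|\ge R/4,\qquad k\le j\le k+2K. \tag{5.2}
$$

If $k$ is large enough, then $K\ge\frac12\varepsilon R^{-N}\geq1$. Some index $k'\in[k+K,k+2K)$ satisfies $e(x^{k'})\le R^2/K$. By (5.1),
$$
\|x^{k'}-Px^{k'}\|\le CR^{1+2/N}\le R/4. \tag{5.3}
$$
Thus $k'$ is again $N$-slow. Since $k'\ge K$, we also have $\|x^{k'}\|\ge R/4\ge c(k')^{-1/N}$.

Repeating the construction produces indices $k_1<k_2<\cdots$ such that, for $i\ge2$ and $k_i\le j\le k_{i+1}$,
$$
\|x^j\|\ge\tfrac14\|x^{k_i}\|\ge ck_i^{-1/N}\ge cj^{-1/N}.
$$
Decreasing $c$ covers the finitely many earlier indices. The last assertion follows from (5.2) and (5.3). ∎

*Proof of Theorem 5.1.* The three cases are mutually exclusive. Suppose that (i) fails.

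If there are infinitely many $N$-slow indices for every even $N$, then Proposition 5.2(ii) gives (iii). In this case every $W_N$ is nonzero, so $W_\infty\ne\{0\}$.

Otherwise, let $N$ be the least even number with only finitely many $N$-slow indices. By Proposition 5.2(i), $N=2m+2$ with $m\ge1$, and $\|x^k\|\le Ck^{-1/(2m)}$. There are infinitely many $2m$-slow indices, so Proposition 5.2(ii) gives $\|x^k\|\ge ck^{-1/(2m)}$. Since the $2m$-slow and $(2m+2)$-slow indices differ, $P_{2m+2}\ne P_{2m+4}$. Thus $m\in\Sigma$.

Finally, suppose that $T$ is analytic, which we may assume to hold near $B(0,2)$. For a unit vector $u\in W_\infty$, the function $e(tu)$ vanishes on $[-1,1]$. By (3.2), $G(\pm u)=0$. The inequalities $e(y,\pm u)\ge0$ then give $|\langle Gy,u\rangle|\le e(y)$. Choose $N$ with $W_{N+2}=W_\infty$. By (3.5),
$$
\|P_{N+2}x^k\|\le\sum_{i\ge k}\|P_{N+2}Gx^i\|\le\sum_{i\ge k}e(x^i)\le\|x^k\|^2
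$$
for large $k$. Hence only finitely many indices are $N$-slow, and (ii) holds. ∎

**Example 5.3.** Every case occurs on $\mathbb R$. Take $T=(\mathcal I+F)^{-1}$ and $x^0\ne0$. The choice $F(x)=x$ gives (i). For $F(x)=x^{2m+1}$ and for $F(x)=x\exp(-1/x^2)$, we have $x^{k+1}/x^k\to1$, which excludes (i). The first of these is analytic with $\Sigma=\{m\}$, so it gives (ii). The second has $\Sigma=\varnothing$, so it gives (iii).

We next revisit Hölder regularity, which is needed only near the limit.

**Theorem 5.4.** *In addition to the hypotheses of Theorem 5.1, suppose that*
$$
\operatorname{dist}(y,\operatorname{Fix}(T))\le C\|y-Ty\|^{\gamma_2}
$$
*for some $\gamma_2>0$ and all $y$ near $x^*$. Then either convergence is exponential, or $\|x^k-x^*\|\asymp k^{-1/(2m)}$ for a positive integer $m$ with $2m+1\le1/\gamma_2$. In particular, convergence is exponential if $\gamma_2>1/3$.*

*Proof.* Suppose that convergence is not exponential. By the preceding proof, it suffices to show that $(N+1)\gamma_2\le1$ whenever there are infinitely many $N$-slow indices.

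Let $x=x^k$ run through the subsequence of Proposition 5.2(ii). Put $R:=\|x\|$ and $P:=P_{N+2}$. The distance from the iterates to any fixed-point $\hat x$ is nonincreasing, so $\|\hat x\|\le\|x-\hat x\|$. Hence $\operatorname{dist}(x,\operatorname{Fix}(T))\ge R/2$.

Let $\lambda:=\varepsilon R^{-N}$. By the contraction principle, there is $y\in B(0,R)$ with $y=(x+\lambda Ty)/(1+\lambda)$, that is, $x-y=\lambda Gy$. Then $\lambda e(y)=\langle x-y,y\rangle\le R^2$, and (5.1) gives
$$
\|P(x-y)\|\le C\varepsilon^{1/(N+2)}R,\qquad\|y-Py\|\le C\varepsilon^{-1/N}R^{1+2/N}.
$$
Fix $\varepsilon$ so that the first bound is at most $R/8$. Since $\|x-Px\|=o(R)$, we obtain $\|x-y\|\le R/4$ for small $R$. Thus
$$
\operatorname{dist}(y,\operatorname{Fix}(T))\ge R/4,\qquad\|Gy\|\le CR^{N+1}.
$$
Hölder regularity gives $R\le CR^{(N+1)\gamma_2}$. Letting $R\to0$ proves the claim. ∎

Table 1 compares these results with those of [10].

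**Table 1.** Rates for GAN operators with exponent $\gamma>1$.

| Rate | Hölder exponent | General operator [10] | Operator smooth near the limit |
|---|---|---|---|
| local | not assumed | $o(k^{-1/\gamma})$ | optimal exponent $\alpha(\gamma)$ |
| global | not assumed | none | exponential, $\asymp k^{-1/(2m)}$, or slower than every power |
| global | $1/3<\gamma_2<1$ | $O\big(k^{-\frac{\gamma_2}{\gamma(1-\gamma_2)}}\big)$ | exponential |
| global | $0<\gamma_2\le1/3$ | $O\big(k^{-\frac{\gamma_2}{\gamma(1-\gamma_2)}}\big)$ | $O(k^{-1/(2m)})$ with $m=\big\lfloor\frac{1-\gamma_2}{2\gamma_2}\big\rfloor$ |

## 6. Exact convergence rates for optimization

In this section we apply the preceding results to the algorithms of Section 2.

**Corollary 6.1.** *Let $T$ be one of $T_1,\dots,T_4$, and suppose that it has a fixed-point. Let $\{v^k\}$ be a Picard sequence with limit $v^*$. If $T$ is smooth near $v^*$, then the following hold:*

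*(i) The distance $\|v^k-v^*\|$ decays exponentially, has exact order $k^{-1/(2m)}$ for a positive integer $m$, or decays more slowly than every power of $k$. The last case is excluded if $T$ is analytic near $v^*$.*

*(ii) If $\liminf_{k\to\infty}\sqrt k\,\|v^k-v^*\|=0$, then convergence is exponential.*

*(iii) The local rate is $O(k^{-\alpha})$ for every $\alpha<11/12$.*

*Proof.* Each operator is GAN with exponent $2$ in an inner product norm, and all norms on $\mathbb R^n$ are equivalent. Theorem 5.1 gives (i) and (ii), and Theorem 4.1 gives (iii). ∎

For polynomial data, $m$ is bounded in terms of the degree alone. The next result covers the gradients of convex polynomials and the saddle operators of convex-concave polynomials.

**Theorem 6.2.** *Let $F:\mathbb R^n\to\mathbb R^n$ be a monotone polynomial map of degree at most $p$ that has a zero. Every Picard sequence of $T_4=(\mathcal I+F)^{-1}$ converges either exponentially or with exact order $k^{-1/(2m)}$, where $2m+1\le p$. This bound on $m$ is sharp.*

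*Proof.* Translate the limit to $0$. Since $T_4$ is analytic, Theorem 5.1 reduces the assertion to showing that $W_N=W_\infty$ for even $N\ge4$ with $N>p+1$.

Let $u\in W_N$. Put $y(t):=T_4(tu)$ and $E(y):=\langle F(y),y\rangle\ge0$. Since $tu=y(t)+F(y(t))$,
$$
e(tu)=E(y(t))+\|F(y(t))\|^2 .
$$
Therefore $E(y(t))=O(|t|^N)$ and $tu-y(t)=F(y(t))=O(|t|^{N/2})$.

A nonnegative smooth function satisfies $\|\nabla E\|\le C\sqrt E$ locally. Taylor expansion at $y(t)$ now gives $E(tu)=O(|t|^N)$. This is a polynomial in $t$ of degree less than $N$, so it vanishes identically.

It follows that the nonnegative function $y\mapsto\langle F(tu)-F(y),tu-y\rangle$ vanishes at $y=0$. Its gradient vanishes there as well, which gives $F(tu)=-t\,DF(0)^*u$. On the other hand,
$$
F(tu)=F(y(t))+O(\|tu-y(t)\|)=O(t^2).
$$
Hence $F(tu)=0$ for all $t$, and $u\in W_\infty$. Sharpness follows from Example 5.3. ∎

## 7. Conclusions

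We have shown that a GAN iteration that is smooth near its limit has only a discrete set of possible polynomial global rates, drawn from the orders of vanishing of the operator along lines. We have also found the optimal exponent of its local rate for every GAN exponent $\gamma>1$. The estimates are asymptotic, with constants that depend on the operator and the orbit, and they require an inner product norm. We have not decided whether the local bound holds at the endpoint $\alpha=\alpha(\gamma)$.
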